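# A Short Proof of the Validity of Monte Carlo Hyperparameter Selection for Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia and Doss (2020) estimate the empirical Bayes choice of the hyperparameter in Latent Dirichlet Allocation by maximizing a Rao-Blackwellized average along a data augmentation chain. Their main theorem says that the maximizer is strongly consistent, that it is asymptotically normal with a positive definite covariance matrix, and that batching estimates this matrix strongly consistently. Their proof uses empirical process theory. We derive the whole theorem from two elementary inequalities. One is a moment bound for Markov chain sums. The other bounds the displacement of the maximizer of an analytic function by the integral of the perturbation. No regeneration, entropy bound, functional central limit theorem or strong invariance principle is needed, and the required properties of the chain are proved directly.

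*Key words and phrases:* Batching, Cauchy estimates, data augmentation, empirical Bayes inference, Markov chain Monte Carlo.

# 1 Introduction

Latent Dirichlet Allocation (LDA, Blei et al. 2003) describes a corpus $\boldsymbol w$ of $D$ documents in terms of $T$ topics, each a distribution on a vocabulary of size $V$. Document $d$ has $n_d\ge1$ words, and $N=\sum_d n_d$. The corpus is generated in three stages.

1. Topics $\beta_t\sim\mathrm{Dir}_V(\eta,\ldots,\eta)$ and proportions $\theta_d\sim\mathrm{Dir}_T(\alpha_1,\ldots,\alpha_T)$ are drawn independently.
2. Each position $i$ of document $d$ independently receives a topic label $z_{di}$ from $\theta_d$.
3. The word at that position is drawn independently from $\beta_{z_{di}}$.

The hyperparameter $h\in(0,\infty)^p$ is either $(\alpha_1,\ldots,\alpha_T,\eta)$, with $p=T+1$, or, in the symmetric case $\alpha_t\equiv\alpha$, the pair $(\alpha,\eta)$, with $p=2$. Let $m(h)$ be the marginal probability of $\boldsymbol w$. The empirical Bayes choice is $h^*=\arg\max_h m(h)$.

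Since $m$ is intractable, Xia and Doss (2020) put a prior on $h$, run a Markov chain on the resulting posterior, and form an average $\widehat m_n(\cdot)$ that estimates a multiple of $m(\cdot)$. Their Theorem 2, restated below as Theorem 1, justifies $\hat h_n=\arg\max_h\widehat m_n(h)$ as a point estimate of $h^*$ and as the center of a confidence ellipse.

Earlier arguments for results of this kind are of three types. The first treats $\widehat m_n(\cdot)$ as an empirical process. Xia and Doss prove uniform ergodicity of their chain, a uniform strong law and a functional central limit theorem. The general theory, in which regeneration carries Glivenko-Cantelli and Donsker theorems over to Markov chains, is in Doss and Park (2018). See also George and Doss (2018), Doss and Linero (2024) and, for uniform consistency of a different estimate, Papaspiliopoulos et al. (2026).

The second type is the classical argument for Monte Carlo maximum likelihood (Geyer, 1994), in which one proves consistency and then expands the gradient. It leaves a remainder that is small only in probability. This is not enough for batching, which averages the squared errors of a growing number of maximizers. Nor does it show that the limit is nondegenerate.

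The third type concerns batching itself. The standard proofs of strong consistency (Jones et al., 2006; Vats et al., 2019) rest on a strong invariance principle, and deal with batch means rather than batch maximizers.

Our starting point is that $\widehat m_n$ extends analytically to complex $h$. Let $\delta_n$ be the integral of its absolute error over a complex neighborhood of the hyperparameter space. Because $\delta_n$ is an integral and not a supremum, moment bounds at fixed $h$ show at once that it is of order $n^{-1/2}$ in $L^q$. A deterministic inequality then gives
$$
\hat h_n-h^*=O(\delta_n),\qquad \hat h_n-h^*=\text{an ergodic average}+O(\delta_n^2).
$$
The first relation yields consistency and the second yields normality. For batching, we apply the same moment bound once more, to the Markov chain whose states are the batches.

The individual devices are known. The martingale decomposition is that of Gordin and Lifšic (1978), and the moment bound is of the type proved by Yokoyama (1980). The use of quadratic growth is standard in perturbation analysis (Bonnans and Shapiro, 2000). Bounding a supremum by an integral is familiar from likelihood theory, where Sobolev's inequality is used (e.g. Yoshida, 2011). Chakraborty et al. (2019) use martingales across batches to study batch means of reversible chains. Our contribution is to combine these devices into a single argument for the entire theorem, and to verify its hypotheses for LDA.

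Section 2 describes the chain and establishes the three properties of it that we use. Section 3 states and proves the theorem. Section 4, which is not needed for that proof, extends the theorem to a chain that is not confined to a compact set. Section 5 compares the proof with the earlier ones.

# 2 A Markov Chain on the Topic Labels and the Hyperparameter

In Section 2.1 we put the algorithm and the estimate into a compact form. In Section 2.2 we use this form to obtain mixing and integrability. Throughout, $\nu$ is the prior on $h$, $\|\cdot\|_q$ is the $L^q$ norm, and $C$ is a finite constant that may change from line to line.

## 2.1 Data Augmentation and Rao-Blackwellization

Given the labels $\boldsymbol z$, let $n_{dt}$ count the words of document $d$ with label $t$, and let $m_{tv}$ count the occurrences of word $v$ with label $t$. Put $m_{t\cdot}=\sum_v m_{tv}$ and $\alpha_\cdot=\sum_t\alpha_t$. Write
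$$(y)_l=y(y+1)\cdots(y+l-1)=\sum_iS(l,i)y^i,$$
where $(y)_0=1$ and the $S(l,i)$ are the unsigned Stirling numbers of the first kind. Integrating out the Dirichlet variables gives
$$
p_h(\boldsymbol z,\boldsymbol w)=\prod_d\frac{\prod_t(\alpha_t)_{n_{dt}}}{(\alpha_\cdot)_{n_d}}\;\prod_t\frac{\prod_v(\eta)_{m_{tv}}}{(V\eta)_{m_{t\cdot}}},
\qquad m(h)=\sum_{\boldsymbol z}p_h(\boldsymbol z,\boldsymbol w)\le1. \tag{2.1}
$$

The chain of Xia and Doss, whose augmentation goes back to Escobar and West (1995) and Teh et al. (2006), has state $\lambda=(x,h)$, where $x=(\boldsymbol z,\boldsymbol I,\boldsymbol Q,\boldsymbol J,\boldsymbol R)$. One cycle has three steps.

1. Redraw each label in turn from its conditional distribution under (2.1), as in Griffiths and Steyvers (2004). Denote the transition probability of this sweep by $K_h(\boldsymbol z,\boldsymbol z')$.
2. Using the new labels, draw independently
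$$
\Pr(I_{dt}=i)=\frac{S(n_{dt},i)\alpha_t^i}{(\alpha_t)_{n_{dt}}},\qquad Q_d\sim\mathrm{Beta}(\alpha_\cdot,n_d),
$$
$$
\Pr(J_{tv}=i)=\frac{S(m_{tv},i)\eta^i}{(\eta)_{m_{tv}}},\qquad R_t\sim\mathrm{Beta}(V\eta,m_{t\cdot}),
$$
with $R_t=1$ if $m_{t\cdot}=0$.
3. Draw $h$ from its conditional distribution given $x$ and $\boldsymbol w$.

The $\mathrm{Beta}(y,l)$ density at $u$ is $(y)_l\,u^{y-1}(1-u)^{l-1}/\Gamma(l)$. So when (2.1) is multiplied by the distributions in Step 2, every rising factorial cancels. What remains is $L_x(h)\,\mu(dx)$, where $\mu$ is a $\sigma$-finite measure that does not involve $h$, and
$$
L_x(h)=\prod_{j=1}^p h_j^{k_j}e^{-s_jh_j}. \tag{2.2}
$$
Here, for $t<p$,
$$
k_t=\sum_dI_{dt},\quad s_t=-\sum_d\log Q_d,\qquad k_p=\sum_{t,v}J_{tv},\quad s_p=-V\sum_t\log R_t,
$$
except that in the symmetric case $k_1=\sum_{d,t}I_{dt}$ and $s_1=-T\sum_d\log Q_d$. In both cases $0\le k_j\le N$ and $s_j>0$. By construction,
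$$
\int L_x(h)\,\mu(dx)=m(h)\qquad\text{for all }h\in(0,\infty)^p. \tag{2.3}
$$

The posterior is therefore $\pi(dx,dh)=c^{-1}L_x(h)\,\mu(dx)\,\nu(dh)$, with $c=\int m\,d\nu$. It is invariant for the chain, because Step 1 preserves its $(\boldsymbol z,h)$-marginal and Steps 2 and 3 are exact conditional draws. Step 3 samples from $f_x(h)\,\nu(dh)$, where
$$f_x=L_x\Big/\int L_x\,d\nu .$$

The estimate of Xia and Doss is the average of the conditional densities of $h$ (their (3.4)) divided by the prior density. With $\lambda_i=(x^{(i)},h^{(i)})$, the estimate and its stationary mean are
$$
\widehat m_n(h)=\frac1n\sum_{i=1}^nf_{x^{(i)}}(h),\qquad M(h):=E_\pi f_x(h)=\frac{m(h)}c, \tag{2.4}
$$
the last equality being (2.3).

## 2.2 Mixing and Integrability

Let $P$ be the transition function, and let $\tau_i(\lambda)=\sup_E|P^i(\lambda,E)-\pi(E)|$. By (2.2), each $f_x$ is an entire function on $\mathbb C^p$.

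**Lemma 1** *Suppose that $\nu$ has compact support $\mathcal H\subset(0,\infty)^p$. Then:*

*(a) Each $P(\lambda,\cdot)$ has a strictly positive density with respect to $\pi$.*

*(b) There are $C_0<\infty$ and $\rho\in(0,1)$ such that $\int\tau_i\,d\pi\le C_0\rho^i$ for all $i\ge1$.*

*(c) For each $q\in[1,\infty)$ there is a bounded open set $U\subset\mathbb C^p$ containing $\mathcal H$ such that $\sup_{\zeta\in U}|f_x(\zeta)|\in L^q(\pi)$.*

**Proof.** By Steps 1–3, the density in (a) at $\lambda'=(x',h')$ is
$$
c\,K_h(\boldsymbol z,\boldsymbol z')\,f_{x'}(h)\big/p_h(\boldsymbol z',\boldsymbol w). \tag{2.5}
$$
This is positive and continuous in $h$, since $K_h$ is a product of $N$ conditional probabilities with these properties. It depends on $\lambda$ only through $(\boldsymbol z,h)$, which ranges over a compact set, so its minimum over $\lambda$ is a positive function of $\lambda'$. Thus the measures $P(\lambda,\cdot)$ share a common component, of mass $1-\rho>0$, say. Two copies of the chain can then be coupled with probability $1-\rho$ at each step, and $\tau_i\le\rho^i$ (Doeblin's argument). This proves (a) and (b).

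For (c), choose $\kappa>0$ such that all coordinates of points of $\mathcal H$ are at least $2\kappa$. Put $s=\sum_js_j$ and $\mathbf 1=(1,\ldots,1)$. For $h\in\mathcal H$ and $\zeta\in\mathbb C^p$ with $|\zeta-h|\le\kappa/q$, formula (2.2) gives
$$
|L_x(\zeta)|\le2^{pN}e^{\kappa s/q}L_x(h),\qquad e^{\kappa s}L_x(h)\le2^{pN}L_x(h-\kappa\mathbf 1).
$$
Cover $\mathcal H$ by finitely many open balls in $\mathbb C^p$ of diameter $\kappa/q$ with centers in $\mathcal H$, and let $U$ be their union. Each ball has positive $\nu$-measure. Integrating the first inequality with respect to $\nu$ over a ball containing $\zeta$ shows that $\sup_U|f_x|\le Ce^{\kappa s/q}$. Integrating the second with respect to $\mu\times\nu$, and using (2.3) and $m\le1$, shows that $E_\pi e^{\kappa s}\le2^{pN}/c$. $\square$

# 3 Limit Theory for the Estimate of the Empirical Bayes Choice

We state the theorem in Section 3.1, establish the two inequalities in Section 3.2, and combine them in Section 3.3.

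## 3.1 Consistency, Asymptotic Normality, and Confidence Sets

The conditions are as follows.

A1 The hyperparameter space $\mathcal H\subset(0,\infty)^p$, i.e. the support of $\nu$, is compact.

A2 The function $m$ has a unique maximizer $h^*$ on $\mathcal H$.

A3 The point $h^*$ is interior to $\mathcal H$.

A4 The matrix $\nabla^2m(h^*)$ is nonsingular.

All maximizations are over $\mathcal H$. Ties are broken lexicographically, so we need not assume that $\widehat m_n$ has a unique maximizer.

**Theorem 1** (Xia and Doss, 2020, Theorem 2) *Under A1–A4, the following hold for every initial distribution of the data augmentation chain.*

1. $\hat h_n\xrightarrow{\text{a.s.}}h^*$.
2. $n^{1/2}(\hat h_n-h^*)\xrightarrow{d}\mathcal N_p(0,\Sigma)$, *where $\Sigma$ is positive definite.*
3. *The batching estimate satisfies $\widehat\Sigma_n\xrightarrow{\text{a.s.}}\Sigma$. Hence it is eventually invertible, and the ellipse*
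$$\{h:(\hat h_n-h)^\top\widehat\Sigma_n^{-1}(\hat h_n-h)\le\chi^2_{p,.95}/n\}$$
*contains $h^*$ with probability tending to $0.95$.*

To form $\widehat\Sigma_n$, take $B=B_n$ consecutive batches of length $\ell=\lfloor n/B\rfloor$. Let $\hat h^{[j]}$ be the maximizer computed from batch $j$ alone, and set
$$
\widehat\Sigma_n=\frac n{B(B-1)}\sum_{j=1}^B(\hat h^{[j]}-\hat h_n)(\hat h^{[j]}-\hat h_n)^\top .
$$
Xia and Doss refer to the literature, in particular Jones et al. (2006), for the conditions on $B_n$. Of the conditions imposed there we need only
$$
n/B_n\to\infty\qquad\text{and}\qquad\sum_nB_n^{-r}<\infty\ \text{ for some }r\ge1. \tag{3.1}
$$
These hold for the recommended $B_n=\lfloor n^{1/2}\rfloor$, and remain true if $1/2$ is replaced by any exponent in $(0,1)$.

Two conventions are made explicit above. In A1 we identify $\mathcal H$ with the support of the prior, which is where a ratio of posterior to prior densities has meaning. The main example is a gamma prior restricted to a rectangle, for which the conditional densities of $h$ are restricted gamma densities. In A3, "in $\mathcal H$" has to mean "interior to $\mathcal H$". If $h^*$ were on a face of a rectangle $\mathcal H$, then $\hat h_n-h^*$ would be confined to a half-space and Part 2 would be false.

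## 3.2 A Moment Inequality and a Perturbation Inequality

We use three textbook facts.

**Fact 1** (Burkholder, 1973) If $\Delta_1,\ldots,\Delta_n$ are martingale differences and $q\ge2$, then $\|\sum_i\Delta_i\|_q\le C_q\,n^{1/2}\max_i\|\Delta_i\|_q$.

**Fact 2** (Billingsley, 1961) If $(\Delta_i)$ is a stationary ergodic sequence of martingale differences with variance $\sigma^2<\infty$, then $n^{-1/2}\sum_{i=1}^n\Delta_i\xrightarrow{d}\mathcal N(0,\sigma^2)$.

**Fact 3** (Cauchy's estimates; Hörmander, 1990, Theorem 2.2.3) Let $\mathcal H$ be a compact subset of an open set $U\subset\mathbb C^p$. There is a constant $C$ such that every holomorphic $g$ on $U$, together with its derivatives of orders one and two, is bounded on $\mathcal H$ by $C\int_U|g|$. The integral is with respect to Lebesgue measure on $\mathbb C^p$.

**Lemma 2** *Let $(\xi_i)$ be any stationary Markov chain whose transition function $P$ and marginal $\pi$ have property (b) of Lemma 1. Let $q\ge2$, and let $\phi\in L^{2q}(\pi)$ be real with mean zero. Then*
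$$
\Big\|\sum_{i=1}^n\phi(\xi_i)\Big\|_q\le Cn^{1/2}\|\phi\|_{2q}, \tag{3.2}
$$
*where $C$ depends only on $q$, $C_0$ and $\rho$. Moreover, $n^{-1/2}\sum_{i=1}^n\phi(\xi_i)\xrightarrow{d}\mathcal N(0,\sigma^2(\phi))$ for a quadratic form $\sigma^2$. If property (a) also holds, then $\sigma^2(\phi)>0$ unless $\phi=0$ a.e.*

**Proof.** The measure $|P^i(\xi,\cdot)-\pi|$ has mass $2\tau_i(\xi)$ and is at most $P^i(\xi,\cdot)+\pi$. The Cauchy-Schwarz inequality therefore gives $|P^i\phi|^2\le2\tau_i\,\big(P^i(\phi^2)+E_\pi\phi^2\big)$. Applying it again, and using $\tau_i\le1$, we get
$$
\|P^i\phi\|_q^2\le4\|\tau_i\|_q\|\phi\|_{2q}^2\le4(C_0\rho^i)^{1/q}\|\phi\|_{2q}^2 .
$$
Hence $u=\sum_{i\ge0}P^i\phi$ converges in $L^q$, with $\|u\|_q\le C\|\phi\|_{2q}$ and $u-Pu=\phi$. Thus
$$
\sum_{i=1}^n\phi(\xi_i)=\sum_{i=1}^n\Delta_i+Pu(\xi_0)-Pu(\xi_n),\qquad\Delta_i=u(\xi_i)-Pu(\xi_{i-1}).
$$
The $\Delta_i$ are stationary martingale differences, and are ergodic by (b). Facts 1 and 2 give (3.2) and the limit, with $\sigma^2(\phi)=E\Delta_1^2$.

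If this variance is zero, then for some $\xi$ the function $u$ equals the constant $Pu(\xi)$ almost everywhere with respect to $P(\xi,\cdot)$. Under (a), $u$ is then constant $\pi$-a.e., so $\phi=u-Pu=0$ a.e. $\square$

By A2–A4, $\nabla M(h^*)=0$ and $A=-\nabla^2M(h^*)$ is positive definite. The next lemma does not require the perturbation to be small, so we will never have to treat exceptional batches separately.

**Lemma 3** *Assume A2–A4, with $\mathcal H$ compact, and let $M$ be holomorphic on an open set $U\subset\mathbb C^p$ containing $\mathcal H$. There is a constant $C$ with the following property. If $g$ is holomorphic on $U$ and real on $\mathcal H$, if $h_g$ maximizes $g$ over $\mathcal H$, and if $\delta=\int_U|g-M|$, then*
$$
|h_g-h^*|\le C\delta,\qquad|h_g-h^*-A^{-1}\nabla g(h^*)|\le C\delta^2 .
$$

**Proof.** Put $e=g-M$. By Fact 3, $e$, $\nabla e$ and $\nabla^2e$ are bounded on $\mathcal H$ by $C\delta$. Let $O\subset\mathcal H$ be a small open ball in $\mathbb R^p$ centered at $h^*$. For some $c_1>0$ and all $h\in\mathcal H$,
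$$
M(h^*)-M(h)\ge c_1|h-h^*|^2,\qquad|e(h)-e(h^*)|\le C\delta|h-h^*| .
$$
On $O$ both inequalities follow from Taylor's theorem. On the compact set $\mathcal H\setminus O$ they hold because $M(h^*)-M(h)$ and $|h-h^*|$ lie between positive constants. Since $g(h_g)\ge g(h^*)$,
$$
c_1|h_g-h^*|^2\le M(h^*)-M(h_g)\le e(h_g)-e(h^*)\le C\delta|h_g-h^*|,
$$
which gives the first claim.

For the second, note that $\nabla e(h^*)=\nabla g(h^*)$. If $h_g\in O$, then Taylor's theorem and the first claim give
$$
0=\nabla M(h_g)+\nabla e(h_g)=-A(h_g-h^*)+\nabla g(h^*)+\text{a term of norm at most }C\delta^2 .
$$
If $h_g\notin O$, the first claim bounds $\delta$ below by a positive constant. Both $h_g-h^*$ and $\nabla g(h^*)$ have norm at most $C\delta$, which is then at most a constant times $\delta^2$. $\square$

## 3.3 Proof of Theorem 1

We take the chain to be stationary until the last paragraph. Fix $q\ge2$, and take $U$ from Lemma 1(c) with exponent $2q$. By domination, $M(\zeta)=E_\pi f_x(\zeta)$ is holomorphic on $U$ and may be differentiated under the expectation.

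Let $\delta_n=\int_U|\widehat m_n-M|$. Minkowski's inequality and (3.2), applied to the real and imaginary parts of $f_x(\zeta)-M(\zeta)$, give
$$
\|\delta_n\|_q\le\int_U\|\widehat m_n(\zeta)-M(\zeta)\|_q\le Cn^{-1/2}.
$$
By Lemma 3 with $g=\widehat m_n$, we conclude that
$$
\|\hat h_n-h^*\|_q\le C_q\,n^{-1/2}\qquad\text{for every }q\ge2, \tag{3.3}
$$
$$
E\,\Big|\hat h_n-h^*-\frac1n\sum_{i=1}^nA^{-1}\nabla f_{x^{(i)}}(h^*)\Big|\le\frac Cn. \tag{3.4}
$$

**Part 1.** By (3.3), $\sum_nE|\hat h_n-h^*|^4<\infty$, so $\hat h_n\to h^*$ a.s.

**Part 2.** For $\omega\in\mathbb R^p$ let
$$
\phi_\omega(x)=\omega^\top\nabla f_x(h^*)=f_x(h^*)\sum_{j=1}^p\omega_j\big(k_j/h_j^*-s_j\big). \tag{3.5}
$$
This has mean $\omega^\top\nabla M(h^*)=0$, and it has all moments by Lemma 1(c) and Fact 3. Write $\sigma^2(\phi_\omega)=\omega^\top\Omega\omega$ with $\Omega$ symmetric. Lemma 2, the Cramér-Wold device and (3.4) give the normal limit, with $\Sigma=A^{-1}\Omega A^{-1}$.

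To prove definiteness, suppose that $\omega^\top\Omega\omega=0$. By Lemma 2, the sum in (3.5) vanishes a.e. Fix $t<p$, and condition on the event that every word has label $t$ and $(\boldsymbol I,\boldsymbol J)$ takes a given possible value. This event has positive probability. On it the $k_j$ are fixed, with $k_t>0$ and $k_j=0$ for the other $j<p$. Also $s_1=\cdots=s_{p-1}$, and $(s_1,s_p)$ has a density on $(0,\infty)^2$. The sum in (3.5) is affine in $(s_1,s_p)$, so all its coefficients vanish. The coefficient of $s_p$ gives $\omega_p=0$, and the constant term then gives $\omega_t=0$. Since $t$ was arbitrary, $\omega=0$.

**Part 3.** Put $Y_j=\ell^{1/2}(\hat h^{[j]}-h^*)$, $\bar Y=B^{-1}\sum_jY_j$ and $Z=\ell^{1/2}(\hat h_n-h^*)$. Each $Y_j$ is distributed as $\ell^{1/2}(\hat h_\ell-h^*)$. By (3.3), for every $q\ge2$,
$$
\|Y_j\|_q\le C_q,\qquad\|Z\|_q\le C_qB^{-1/2}. \tag{3.6}
$$
Since $\ell\to\infty$, Part 2 and uniform integrability give $\Sigma_\ell:=EY_1Y_1^\top\to\Sigma$. Now
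$$
\frac{\ell(B-1)}n\,\widehat\Sigma_n-\Sigma_\ell=\frac1B\sum_{j=1}^B\big(Y_jY_j^\top-\Sigma_\ell\big)-\bar YZ^\top-Z\bar Y^\top+ZZ^\top. \tag{3.7}
$$

The batches $\xi_j=(\lambda_{(j-1)\ell+1},\ldots,\lambda_{j\ell})$ form a stationary Markov chain, and $Y_j$ is a function of $\xi_j$. From the end of $\xi_j$ to the start of $\xi_{j+i}$ there are $(i-1)\ell+1\ge i$ steps, and the rest of a batch is generated from its first state by $P$. So the batch chain has property (b) with the same $C_0$ and $\rho$, whatever the value of $\ell$.

By (3.2), applied entrywise, and (3.6), the first term on the right of (3.7) has $L^q$ norm at most $C_qB^{-1/2}$. The other three terms obey the same bound, by (3.6) and the Cauchy-Schwarz inequality. With $q=2r$, condition (3.1) makes the $q$th moments of (3.7) summable in $n$, so (3.7) tends to zero a.s. Since $\ell(B-1)/n\to1$, we get $\widehat\Sigma_n\to\Sigma$ a.s. The coverage statement follows from Part 2 and Slutsky's theorem.

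**Arbitrary initial distribution.** By Lemma 1(a), the law $\pi_1$ of $\lambda_1$ is absolutely continuous with respect to $\pi$, whatever the law of $\lambda_0$. So the law of $(\lambda_1,\lambda_2,\ldots)$ is absolutely continuous with respect to the stationary law. The almost sure statements therefore persist, and the remainder in (3.4) is still $o_P(n^{-1/2})$.

It remains to transfer the central limit theorem for $n^{-1/2}\sum_i\phi_\omega(x^{(i)})$. Deleting a fixed number $l$ of initial terms does not affect its limit. The law of $(\lambda_{l+1},\lambda_{l+2},\ldots)$ is within $\int\tau_l\,d\pi_1$ of the stationary law in total variation. This tends to zero as $l\to\infty$, by (b), $\tau_l\le1$ and $\pi_1\ll\pi$. $\square$

# 4 The Chain with an Unrestricted Gamma Prior

The explicit formulas of Xia and Doss are written for a gamma prior on all of $(0,\infty)^p$. One may therefore also read their theorem as saying that the chain is unrestricted, and that only the maximization is confined to $\mathcal H$. The conclusions hold under this reading too. We use Harris's theorem in the following form (Meyn and Tweedie, 1993, Chapters 14–16; Hairer and Mattingly, 2011).

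**Fact 4** Let $P$ have invariant distribution $\pi$, and let $F\ge0$ be a finite function with $PF\le\theta F+C$ for some $\theta\in(0,1)$. Suppose that on each sublevel set of $F$ the measures $P(\lambda,\cdot)$ share a nonzero common component. Then $\int F\,d\pi<\infty$, and $\tau_i\le C(1+F)\rho^i$ for some $\rho<1$.

**Theorem 2** *Let $\nu$ be a product of gamma distributions with shape $a>0$ and rate $b>0$, and let $\mathcal H\subset(0,\infty)^p$ be any compact set for which A2–A4 hold. Then Parts 1–3 of Theorem 1 hold.*

**Proof.** Section 3.3 used the compact support of $\nu$ only to obtain (a)–(c) of Lemma 1, so we verify these. Formula (2.5) still gives (a). On a bounded neighborhood of $\mathcal H$ where all $\operatorname{Re}\zeta_j>\kappa>0$, we have $|f_x(\zeta)|\le C\prod_j(b+s_j)^{a+k_j}e^{-\kappa s_j}$. This is bounded in $x$, which gives (c).

For (b), fix $0<r<\min(a,1)$ and let $\gamma(y)=\Gamma(y+r)/\Gamma(y)$, a strictly increasing function. A gamma variable $G_y$ with shape $y$ and rate 1 has $EG_y^r=\gamma(y)$ and, if $y>r$, $EG_y^{-r}=1/\gamma(y-r)$.

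Consider one cycle from $(x,h)$ to $(x',h')$, with $k_j$ and $s_j$ computed from $x'$. Put $\bar\alpha=\sum_{j<p}h_j$, and let $T'$ be the number of labels used by $\boldsymbol z'$. Comparison of Laplace transforms shows that minus the logarithm of a $\mathrm{Beta}(y,l)$ variable is distributed as a sum of independent exponentials with rates $y,y+1,\ldots,y+l-1$. Separate out the first term of each such sum. Given $\boldsymbol z'$, this represents $s_1$ and $s_p$ as $G_D/\bar\alpha$ and $G_{T'}/\eta$ plus nonnegative terms with means at most $TN$ and $VN$, respectively. By subadditivity of $y\mapsto y^r$,
$$
E[(b+s_1)^r\mid\boldsymbol z']\le\gamma(D)\bar\alpha^{-r}+C,\qquad E[(b+s_p)^r\mid\boldsymbol z']\le\gamma(T')\eta^{-r}+C .
$$

Given $x'$, the $h_j'$ are independent gamma variables with shapes $a+k_j$ and rates $b+s_j$. Hence $\bar\alpha'$ is gamma with rate $b+s_1$ and shape at least $a+D$, while $\eta'$ has shape at least $a+T'$. With $\theta_0=\max_{1\le i\le N}\gamma(i)/\gamma(i+a-r)<1$, it follows that
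$$
E\big[(\bar\alpha')^{-r}+(\eta')^{-r}\big]\le\theta_0(\bar\alpha^{-r}+\eta^{-r})+C .
$$
Likewise $E(h_j')^{-r}\le C(\bar\alpha^{-r}+1)$ for $j<p$, and $Eh_j'\le(a+N)/b$ for all $j$. So for small $\epsilon>0$ the function
$$
F=\bar\alpha^{-r}+\eta^{-r}+\epsilon\sum_{j<p}h_j^{-r}+\sum_{j\le p}h_j
$$
satisfies the drift inequality of Fact 4. On a sublevel set of $F$, $h$ stays in a compact subset of $(0,\infty)^p$, so minimizing (2.5) supplies a common component, as in Lemma 1. Fact 4 now gives (b). $\square$

# 5 Discussion

The proof of Theorem 1 consists of Lemmas 1–3 and Section 3.3. Its outside inputs are Burkholder's inequality, the martingale central limit theorem and Cauchy's estimates. The uniform strong law and the functional central limit theorem of the empirical process approach are replaced by one application of Minkowski's inequality. The strong invariance principle of the batching literature is replaced by a second application of (3.2). (This comparison is based on the outline in Section 3 of Xia and Doss (2020) and on Doss and Park (2018). We have not examined the proofs in the supplements to Xia and Doss (2020) or Doss and Linero (2024).)

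The argument also gives more than the theorem asks for. By (3.3), all moments of $n^{1/2}(\hat h_n-h^*)$ converge for the stationary chain. By the bound on (3.7), $\widehat\Sigma_n\to\Sigma$ in probability whenever $B_n\to\infty$ and $n/B_n\to\infty$, so these two conditions alone make the confidence ellipse asymptotically valid.

We have not treated the Hamiltonian Monte Carlo chain of Xia and Doss or the importance weighted estimate in their Theorem 3. Lemmas 2 and 3 use nothing specific to LDA, so for another chain or another analytic estimate it would suffice to verify the analogue of Lemma 1 and the nondegeneracy of the gradient in (3.5).
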